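\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\hh}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\err}{\mathcal E}
\newcommand{\emp}{\widehat{\mathcal E}}
\newcommand{\Regn}{\widehat\Omega}
\newcommand{\fz}{\hat f^{\tau}}
\newcommand{\fzn}{\hat f^{\tau_n}}
\newcommand{\fdag}{f^\dagger}
\newcommand{\gradn}{\hat\nabla}
\newcommand{\Sx}{\hat S}
\newcommand{\eps}{\varepsilon}
\newcommand{\nor}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Elementary Proofs for Nonparametric Sparsity\\ with Derivative Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
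\maketitle

\begin{abstract}
Rosasco, Villa, Mosci, Santoro and Verri select variables in kernel regression by penalizing the empirical norms of partial derivatives. They prove that a two-loop proximal iteration computes their estimator, and that the estimator is consistent and retains the relevant variables. We give short, self-contained proofs of these results. Convergence of the iteration comes from completing a square and adding two instances of the resulting inequality. Consistency in risk, consistency in norm and the selection property all come from one estimate, which absorbs the sampling error into the regularization parameter. Neither the theory of inexact proximal maps nor Attouch--Wets convergence is needed. The conclusions also improve: the iteration converges faster than was stated, and the condition $\sqrt n\,\tau_n^2\to\infty$ weakens to $\sqrt n\,\tau_n\to\infty$.
\end{abstract}

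\section{Introduction}

In many regression problems only a few of the measured variables affect the output, and one would like to find them without assuming a linear or additive model. Rosasco, Villa, Mosci, Santoro and Verri \cite{RVMSV} do so by least squares in a reproducing kernel Hilbert space (RKHS), with a penalty on each partial derivative. Their main result has a computational part, the convergence of an algorithm \cite[Theorem 1]{RVMSV}, and a statistical part, consistency for prediction and selection \cite[Theorems 3--5]{RVMSV}.\footnote{Numbering refers to the arXiv version.}

The penalty is awkward for two reasons. Its proximity operator has no closed form, and it depends on the sample. In \cite{RVMSV} each difficulty is handled by importing a general theory. We show that each can be handled by a direct calculation, and we reprove both parts under the original assumptions. Apart from the reproducing property for derivatives, the two theorems below use only textbook facts about Hilbert spaces and Markov's inequality.

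Section \ref{sec:setting} recalls the problem and the existing proofs, and Section \ref{sec:main} summarizes our results. Sections \ref{sec:comp} and \ref{sec:cons} treat the algorithm and the estimator, and Section \ref{sec:disc} concludes. The two appendices contain the complete proofs and can be read independently.

\section{Problem Setting and Previous Work}\label{sec:setting}

Let $(x_i,y_i)_{i=1}^n$ be independent samples from a probability measure $\rho$ on $\X\times\R$, where $\X\subseteq\R^d$. Let $\hh$ be an RKHS of differentiable functions on $\X$, with kernel $k$ and norm $\nor\cdot$. Write $D_af=\partial f/\partial x^a$, and let $\nor\cdot_\rho$ and $\nor\cdot_n$ be the $L^2$ norms of the input distribution and of its empirical version. Set
\begin{align*}
\err(f)&=\int (y-f(x))^2\,d\rho, & \Omega(f)&=\sum_{a=1}^d\nor{D_af}_\rho, & \err^\tau&=\err+\tau(2\Omega+\nu\nor\cdot^2),\\
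\emp(f)&=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2, & \Regn(f)&=\sum_{a=1}^d\nor{D_af}_n, & \emp^\tau&=\emp+\tau(2\Regn+\nu\nor\cdot^2).
\end{align*}
Here $\tau>0$ and, unless stated otherwise, $\nu>0$. The estimator $\fz$ is the minimizer of $\emp^\tau$ over $\hh$, and $f^\tau$ denotes the minimizer of $\err^\tau$.

\paragraph{Inexact proximal methods.}
The rate $O(t^{-2})$ in \cite{RVMSV} is deduced from the results of Villa, Salzo, Baldassarre and Verri \cite{VSBV}, which rest on $\eps$-subdifferentials and estimate sequences. Convergence of the inner loop is quoted separately. Other analyses of inexact acceleration include \cite{SLB,AD,Salzo}. Barr\'e, Taylor and Bach \cite{BTB} recover the rate of \cite{VSBV}, for a more general method, from a weighted sum of seven inequalities. These arguments depend on an algebraic relation between successive momentum coefficients. For exact steps and a strongly convex objective, linear convergence with the classical momentum is shown in \cite{LSY,BCL}, and with momentum bounded away from one in \cite{WCP}. These are the closest antecedents of our Theorem \ref{thm:alg}(a). Recent treatments of dual inner loops are \cite{LW,Antil}; the latter bounds the duality gap by the length of a dual step, as we do.

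\paragraph{Consistency.}
The proof in \cite{RVMSV} splits the error at $f^\tau$ and bounds the sampling error on a ball of radius of order $\tau^{-1/2}$. For convergence in norm it uses two theorems on Attouch--Wets distances between epigraphs \cite{VRMV}, and it quotes the convergence of $f^\tau$ as $\tau\to0$. The growth of the ball is responsible for the condition $\sqrt n\,\tau_n^2\to\infty$. For penalties that do not depend on the sample, such as the elastic net, consistency under conditions of the type $\sqrt n\,\tau_n\to\infty$ is known \cite{DDR,CSV}. Later work on derivative-based selection changes the penalty and the solver \cite{GKM}, or the estimator \cite{HWL}. We know of no later proof of the statistical theorems of \cite{RVMSV}.

\section{Approach and Main Results}\label{sec:main}

We obtain the two parts of the result of \cite{RVMSV} as follows.

\begin{enumerate}
\item \emph{The algorithm (Theorem \ref{thm:alg}).} Completing the square in the surrogate functional of Daubechies, Defrise and De Mol \cite{DDD} produces exactly the quantity tested by the stopping rule. This gives a one-step inequality. We evaluate it at the previous iterate and at the minimizer, and the sum is a contraction up to the tolerance. All we use about the momentum coefficients is that they lie in $[0,1]$.

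\item \emph{The estimator (Theorem \ref{thm:cons}).} Put
\begin{equation}\label{eq:J}
J(f)=2\Omega(f)+\nu(1+\nor f^2).
\end{equation}
The added constant changes no minimizer, but it lets us bound the sampling error by the penalty itself. We show that $|\emp^\tau-\err^\tau|\le\theta\tau J$ on the whole of $\hh$, with a small random number $\theta$. Sampling then costs no more than replacing $\tau$ by $(1\pm\theta)\tau$, and $\fz$ can be compared directly with its limit. Measuring errors against the stabilizer, and concluding by weak compactness, is the classical method of Tikhonov and Vasil'ev for minimizing an inexactly known functional \cite{Tik,Vas}. Our observation is that the random loss and the random penalty both fit this scheme.
\end{enumerate}

\section{Computational Analysis}\label{sec:comp}

\subsection{Basic Assumptions}

We keep the assumptions of \cite{RVMSV}, including that $\X$ lies in the closure of its interior. Write $k_x=k(x,\cdot)$ and $(\partial_ak)_x=\partial k(s,\cdot)/\partial s^a|_{s=x}$. There are positive constants $\kappa_1,\kappa_2,M$ such that:
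\begin{itemize}
\item[\textbf{[A1]}] $\nor{k_x}\le\kappa_1$ for all $x$;
\item[\textbf{[A2]}] $k$ is of class $\mathcal C^2$, and $\nor{(\partial_ak)_x}\le\kappa_2$ for all $x$ and $a$;
\item[\textbf{[A3]}] the outputs lie in $[-M,M]$.
\end{itemize}
For a $\mathcal C^2$ kernel, $\hh$ is separable, $(\partial_ak)_x\in\hh$, and every $f\in\hh$ satisfies
\[
f(x)=\scal f{k_x},\qquad D_af(x)=\scal f{(\partial_ak)_x};
\]
see \cite[Theorem 1]{Zhou} for the derivatives. All the functionals of Section \ref{sec:setting} are therefore convex and continuous. Since $\emp^\tau-\tau\nu\nor\cdot^2$ is convex, $\fz$ exists, is unique, and satisfies the usual growth bound
\begin{equation}\label{eq:growth}
\tau\nu\nor{f-\fz}^2\le\emp^\tau(f)-\emp^\tau(\fz)\qquad(f\in\hh).
\end{equation}
The same holds for $\err^\tau$ and $f^\tau$.

\subsection{The Procedure}

Give $\R^n$ the inner product $\frac1n\sum_iu_iv_i$, with norm $\nor\cdot_n$, and let $\mathbf y=(y_i)_i$. Define $\Sx:\hh\to\R^n$ and $\gradn:\hh\to(\R^n)^d$ by $\Sx f=(f(x_i))_i$ and $\gradn f=(D_af(x_i))_{a,i}$. Let
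\[
K=\{v\in(\R^n)^d:\ \nor{v_a}_n\le\tau/\sigma\text{ for all }a\},
\]
where $\sigma>0$ is a step parameter, and let $\pi_K$ be the projection onto $K$. For $f\in\hh$ and $v\in K$, the Cauchy--Schwarz inequality and its equality case give
\begin{equation}\label{eq:gap}
G(f,v):=\frac{2\tau}\sigma\Regn(f)-2\scal{\gradn^*v}f=2\max_{v'\in K}\scal{\gradn f}{v'-v}\ge0 .
\end{equation}

The algorithm starts from any $f^0=f^1\in\hh$. For $t\ge2$ it computes
\begin{equation}\label{eq:outer}
\begin{aligned}
\tilde f^t&=f^{t-1}+m_t(f^{t-1}-f^{t-2}),\\
g^t&=\Big(1-\frac{\tau\nu}\sigma\Big)\tilde f^t-\frac1\sigma\Sx^*(\Sx\tilde f^t-\mathbf y),\\
f^t&=g^t-\gradn^*\bar v^t .
\end{aligned}
\end{equation}
The vector $\bar v^t$ comes from the inner loop
\begin{equation}\label{eq:inner}
v^{q+1}=\pi_K\Big(v^q+\frac1\eta\gradn(g^t-\gradn^*v^q)\Big),
\end{equation}
started anywhere and stopped at an iterate $\bar v^t=v^q$, $q\ge1$, for which\footnote{The tolerance is printed as $\eps^{2t}$ in \cite[Theorem 1]{RVMSV}. As Appendix B there shows, it means the square of the $t$-th tolerance. The signs in \eqref{eq:inner} are those of Algorithm 1 there.}
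\begin{equation}\label{eq:stop}
G(f^t,\bar v^t)\le\eps_t^2 .
\end{equation}
The momentum used in \cite{RVMSV} is that of FISTA \cite{BT}:
\begin{equation}\label{eq:fista}
s_1=1,\qquad s_t=\tfrac12\Big(1+\sqrt{1+4s_{t-1}^2}\Big),\qquad m_t=\frac{s_{t-1}-1}{s_t}\in[0,1].
\end{equation}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:alg}
Let $\sigma\ge\nor{\Sx^*\Sx}+\tau\nu$ and $\eta\ge\nor{\gradn\gradn^*}$ be positive, and let $0<\eps_t=O(t^{-l})$ with $l>0$. Then every inner loop reaches \eqref{eq:stop} in finitely many steps. Moreover:
\begin{itemize}
\item[(a)] If $\nu>0$, then for any sequence $m_t\in[0,1]$ there is a constant $C$ such that
\[
\emp^\tau(f^t)-\emp^\tau(\fz)\le\frac C{t^{2l}},\qquad \nor{f^t-\fz}\le\frac1{t^l}\sqrt{\frac C{\tau\nu}} .
\]
\item[(b)] If $\nu\ge0$, $l>3/2$ and $m_t$ is given by \eqref{eq:fista}, then $\emp^\tau$ has a minimizer $\fz$, and
\[
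\emp^\tau(f^t)-\emp^\tau(\fz)\le\frac4{t^2}\Big(\emp^\tau(f^1)-\emp^\tau(\fz)+\sigma\nor{f^1-\fz}^2+\sigma\sum_{j\ge2}j^2\eps_j^2\Big)=O(t^{-2}).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:comp}. Theorem 1 of \cite{RVMSV} assumes $l>3/2$ and gives the rate $t^{-2}$ for the values and $t^{-1}$ for the iterates. The algorithm is specified there for $\nu>0$, and in that case (a) alone gives more. We include (b) because the wording of that theorem also allows $\nu=0$, and because its constant does not blow up as $\nu\to0$. It follows from the same one-step inequality by the standard telescoping argument of \cite{BT,CD}, for which we claim no novelty.

\section{Consistency for Learning and Variable Selection}\label{sec:cons}

\subsection{Consistency and Selection}

Fix $\nu>0$. If $\err$ attains its infimum on $\hh$, its minimizers form a closed convex set. The strongly convex functional $J$ has a unique minimizer on this set, which we call $\fdag$.\footnote{In \cite{RVMSV} the objective is written both with and without the factor $2$ in front of the derivative penalty, and $\fdag$ is defined without it. The same convention must be used for the estimator and for its limit. Replacing $(\tau,\nu)$ by $(\tau/2,2\nu)$ removes the factor from both of our definitions, so either convention is covered.} The relevant and the selected variables are
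\[
R_\rho=\{a:\nor{D_a\fdag}_\rho>0\},\qquad \hat R^\tau=\{a:\nor{D_a\fz}_n>0\}.
\]

\begin{theorem}\label{thm:cons}
Assume A1--A3, and let $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. Then
\begin{itemize}
\item[(a)] $\err(\fzn)\to\inf_\hh\err$ in probability.
\end{itemize}
If the infimum is attained, then also
\begin{itemize}
\item[(b)] $\nor{\fzn-\fdag}\to0$ in probability;
\item[(c)] $\Pp(R_\rho\subseteq\hat R^{\tau_n})\to1$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:cons}. Part (a) is Theorem 3 of \cite{RVMSV}. It gives universal consistency when the kernel is universal, since the infimum is then the risk of the regression function. Parts (b) and (c) contain Theorems 4 and 5 there, which also assume attainment and require the stronger condition $\sqrt n\,\tau_n^2\to\infty$.

\begin{remark}[The direction of the inclusion]\label{rem:reverse}
The summary in \cite[Section 3.2]{RVMSV} displays the opposite inclusion to the one in Theorem 5 there. That inclusion does not hold under A1--A3, for the reason familiar from the lasso \cite{ZY}. Take the linear kernel, $x$ uniform on $[1,2]\times[3,4]$, and $y=x^1$, so that $R_\rho=\{1\}$. If $\fz(x)=\beta x^1$ with $\beta\ne0$, optimality in the two coordinates gives
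\[
|1-\beta|\,\frac1n\sum_i(x_i^1)^2=\tau(1+\nu|\beta|),\qquad |1-\beta|\,\frac1n\sum_ix_i^1x_i^2\le\tau .
\]
This is impossible because $x_i^2>x_i^1>0$. So $\hat R^\tau$ is never $\{1\}$, and (c) yields $\Pp(\hat R^{\tau_n}=\{1,2\})\to1$.
\end{remark}

\subsection{Finite Sample Bounds}

Appendix C of \cite{RVMSV} derives two quantitative estimates on the way to consistency. We do not need them, but they too follow quickly, with the same powers of $n$, $\tau$, $\nu$ and $d$.

\begin{proposition}\label{prop:finite}
Let $0<\alpha\le1$ and $\lambda=2n^{-1/2}\big(1+\sqrt{\log((d+1)/\alpha)}\big)$. With probability at least $1-\alpha$, for all $f\in\hh$ and $\tau>0$,
\[
|\Regn(f)-\Omega(f)|\le d\kappa_2\sqrt\lambda\,\nor f,\qquad
\nor{\fz-f^\tau}^2\le\lambda M^2\Big(\frac1{\tau\nu}+\frac{\kappa_1^2}{\tau^2\nu^2}\Big)+\frac{2d\kappa_2M\sqrt\lambda}{\nu\sqrt{\tau\nu}} .
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

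Both simplifications come from the term $\nu\nor f^2$. In the algorithm it makes each step contract, which is enough to damp any momentum in $[0,1]$. In the statistical analysis it grows as fast as the sampling error, so the error can be absorbed without restricting to a ball. Derivatives enter only as uniformly bounded linear functionals on $\hh$, and the proofs apply to any other finite measurable family of such functionals. We have not addressed rates that improve with the sparsity of $\fdag$, nor exact recovery of $R_\rho$ by $\hat R^\tau$. By Remark \ref{rem:reverse}, the latter needs further assumptions.

\appendix

\section{Proofs of Section \ref{sec:comp}}\label{app:comp}

A minimizer $\fz$ exists also for $\nu=0$. In that case $\emp^\tau(f)$ is a continuous function of $(\Sx f,\gradn f)$ with bounded sublevel sets, and this pair ranges over a finite-dimensional space. Put
\[
e(u)=\frac{\emp^\tau(u)-\emp^\tau(\fz)}\sigma,\qquad e_t=e(f^t),\qquad \gamma=\sqrt{1-\tau\nu/\sigma}.
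\]

\begin{lemma}\label{lem:step}
For all $t\ge2$ and $u\in\hh$,
\begin{equation}\label{eq:step}
e_t+\nor{f^t-u}^2\le e(u)+\gamma^2\nor{\tilde f^t-u}^2+\eps_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
The operator $Q=\gamma^2I-\Sx^*\Sx/\sigma$ satisfies $0\le Q\le\gamma^2I$, and $g^t=Q\tilde f^t+\Sx^*\mathbf y/\sigma$. Expanding the squares and then substituting $g^t=f^t+\gradn^*\bar v^t$, we find
\begin{align*}
e(u)+\scal{Q(u-\tilde f^t)}{u-\tilde f^t}
&=\nor u^2-2\scal{g^t}u+\frac{2\tau}\sigma\Regn(u)+c'\\
&=\nor{u-f^t}^2+G(u,\bar v^t)+c,
\end{align*}
where $c',c$ do not depend on $u$. At $u=f^t$, the stopping rule and $Q\ge0$ give $e_t\le c+\eps_t^2$. At a general $u$, the bounds $G\ge0$ and $Q\le\gamma^2I$ give $c+\nor{u-f^t}^2\le e(u)+\gamma^2\nor{u-\tilde f^t}^2$. Add the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
\emph{The inner loop stops.} For $q\ge1$ let $h^q=g^t-\gradn^*v^q$ and $\delta^q=v^{q+1}-v^q$. The projection in \eqref{eq:inner} is characterized by
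\begin{equation}\label{eq:proj}
\scal{\gradn h^q-\eta\delta^q}{v-v^{q+1}}\le0\qquad(v\in K).
\end{equation}
Taking $v=v^q$ gives $\scal{\gradn h^q}{\delta^q}\ge\eta\nor{\delta^q}^2$, so
\[
\nor{h^{q+1}}^2=\nor{h^q-\gradn^*\delta^q}^2\le\nor{h^q}^2-\eta\nor{\delta^q}^2 .
\]
Hence $(h^q)$ is bounded and $\delta^q\to0$. By \eqref{eq:gap} and \eqref{eq:proj},
\[
G(h^q,v^q)\le2\big(\nor{\gradn h^q}+\eta\operatorname{diam}K\big)\nor{\delta^q}\longrightarrow0 .
\]

\emph{Part (a).} Here $\gamma<1$. Let $p_t=\nor{f^t-f^{t-1}}$ and $r_t=\nor{f^t-\fz}$. Since $\nor{\tilde f^t-f^{t-1}}\le p_{t-1}$, the choices $u=f^{t-1}$ and $u=\fz$ in \eqref{eq:step} give
\begin{align*}
e_t+p_t^2&\le e_{t-1}+\gamma^2p_{t-1}^2+\eps_t^2,\\
e_t+r_t^2&\le\gamma^2(r_{t-1}+p_{t-1})^2+\eps_t^2\le\gamma r_{t-1}^2+\frac{\gamma^2}{1-\gamma}p_{t-1}^2+\eps_t^2 .
\end{align*}
The last step uses $(r+p)^2\le r^2/\gamma+p^2/(1-\gamma)$, and is trivial if $\gamma=0$. Add $w=(1-\gamma)^2$ times the second line to the first. As $\gamma^2+\gamma^2(1-\gamma)\le\gamma\le1/(1+w)$, the quantity $W_t=(1+w)e_t+p_t^2+wr_t^2$ satisfies
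\[
W_t\le e_{t-1}+\gamma(p_{t-1}^2+wr_{t-1}^2)+2\eps_t^2\le\frac{W_{t-1}}{1+w}+2\eps_t^2 .
\]
Thus $U_t=t^{2l}W_t$ obeys $U_t\le\big(\frac1{1+w}+o(1)\big)U_{t-1}+O(1)$, and so is bounded. This proves the first estimate, and \eqref{eq:growth} gives the second.

\emph{Part (b).} From \eqref{eq:fista} we have $s_t^2-s_t=s_{t-1}^2$ and $\frac12\le s_t-s_{t-1}\le1$, so $t/2\le s_t\le t$. Put $z_t=s_tf^t-(s_t-1)f^{t-1}-\fz$ and take $u=(1-1/s_t)f^{t-1}+\fz/s_t$. Then
\[
s_t(f^t-u)=z_t,\qquad s_t(\tilde f^t-u)=z_{t-1},\qquad s_t^2e(u)\le s_{t-1}^2e_{t-1},
\]
the last by convexity. Multiplying \eqref{eq:step} by $s_t^2$ and using $\gamma\le1$ gives
\[
s_t^2e_t+\nor{z_t}^2\le s_{t-1}^2e_{t-1}+\nor{z_{t-1}}^2+t^2\eps_t^2 .
\]
Sum over $t$, noting that $z_1=f^1-\fz$ and that $\sum_tt^2\eps_t^2<\infty$ for $l>3/2$.
\end{proof}

\section{Proofs of Section \ref{sec:cons}}\label{app:cons}

The only probabilistic input to Theorem \ref{thm:cons} is the variance of a sample mean. The passage to covariance operators and the square root step in the next lemma are as in \cite{RVMSV}.

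\begin{lemma}\label{lem:dev}
There is a random variable $\Delta\ge0$ with $\E\Delta^2\le(d+4)/n$ such that, for all $f\in\hh$ and all $a$,
\[
|\emp(f)-\err(f)|\le\Delta(M^2+\kappa_1^2\nor f^2),\qquad
\big|\nor{D_af}_n-\nor{D_af}_\rho\big|\le\kappa_2\sqrt\Delta\,\nor f .
\]
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ in a separable Hilbert space, with $\nor\xi^2\le b$. Let $Z$ be the Hilbert--Schmidt norm of $\frac1n\sum_i(\xi_i\otimes\xi_i-\E\,\xi\otimes\xi)$. The summands are independent and centered, so $\E Z^2\le b^2/n$. Also, for every vector $u$,
\[
\Big|\frac1n\sum_i\scal u{\xi_i}^2-\E\scal u\xi^2\Big|\le Z\nor u^2 .
\]
Apply this in $\R\oplus\hh$ to $\xi=(y/M,k_x/\kappa_1)$ and $u=(M,-\kappa_1f)$, where $b=2$ and $\scal u\xi=y-f(x)$. Apply it in $\hh$, for each $a$, to $\xi=(\partial_ak)_x/\kappa_2$ and $u=\kappa_2f$, where $b=1$ and $\scal u\xi=D_af(x)$. Let $\Delta$ be the largest of these $d+1$ variables $Z$, and use $|\sqrt s-\sqrt{s'}|\le\sqrt{|s-s'|}$ for the second claim.
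\end{proof}

The next lemma is the classical compactness step of Tikhonov's method.

\begin{lemma}\label{lem:wp}
Suppose $\err$ attains its infimum. For every $\epsilon>0$ there is $\delta>0$ such that $\err(f)\le\err(\fdag)+\delta$ and $J(f)\le J(\fdag)+\delta$ together imply $\nor{f-\fdag}<\epsilon$.
\end{lemma}

\begin{proof}
Otherwise there are $f_j$ satisfying both inequalities with $\delta=1/j$, and with $\nor{f_j-\fdag}\ge\epsilon$. They are bounded, so along a subsequence they converge weakly to some $f$. The functionals $\err$, $J$ and $\Omega$ are convex and continuous, hence weakly lower semicontinuous. Thus $\err(f)\le\err(\fdag)$ and $J(f)\le J(\fdag)$, which forces $f=\fdag$. But then the right side of
\[
\frac1j\ge J(f_j)-J(\fdag)=\nu\nor{f_j-\fdag}^2+2\nu\scal{\fdag}{f_j-\fdag}+2\big(\Omega(f_j)-\Omega(\fdag)\big)
\]
has lower limit at least $\nu\epsilon^2$, a contradiction.
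\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Write $\tau=\tau_n$ and set
\[
\theta=\frac{(M^2+\kappa_1^2)\Delta}{\tau\nu}+\frac{d\kappa_2\sqrt\Delta}\nu .
\]
Since $\E\Delta^2\le(d+4)/n$ and $n\tau^2\to\infty$, both $\Delta$ and $\theta$ tend to $0$ in probability. By Lemma \ref{lem:dev} and $2\nor f\le1+\nor f^2$, for every $f\in\hh$,
\begin{equation}\label{eq:relative}
|\emp^\tau(f)-\err^\tau(f)|\le\Delta(M^2+\kappa_1^2\nor f^2)+2\tau d\kappa_2\sqrt\Delta\,\nor f\le\theta\tau J(f).
\end{equation}
Now $\err^\tau=\err+\tau J-\tau\nu$, so the inequality $\emp^\tau(\fz)\le\emp^\tau(g)$ yields
\begin{equation}\label{eq:oracle}
\err(\fz)+(1-\theta)\tau J(\fz)\le\err(g)+(1+\theta)\tau J(g)\qquad\text{for all }g\in\hh .
\end{equation}
We work on the event $\theta<1$, whose probability tends to one.

\emph{Part (a).} By \eqref{eq:oracle}, $\err(\fz)\le\err(g)+2\tau J(g)$. Fix $g$ with $\err(g)$ as close to $\inf_\hh\err$ as desired, and use $\tau\to0$.

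\emph{Part (b).} Take $g=\fdag$ in \eqref{eq:oracle}. Since $J(\fz)\ge0$ and $\err(\fz)\ge\err(\fdag)$, we get
\[
\err(\fz)\le\err(\fdag)+2\tau J(\fdag),\qquad J(\fz)\le\frac{1+\theta}{1-\theta}J(\fdag).
\]
For each $\delta>0$, the two conditions of Lemma \ref{lem:wp} therefore hold for $\fz$ with probability tending to one.

\emph{Part (c).} By the triangle inequality, A2 and Lemma \ref{lem:dev}, for all $a$,
\[
\big|\nor{D_a\fz}_n-\nor{D_a\fdag}_\rho\big|\le\kappa_2\nor{\fz-\fdag}+\kappa_2\sqrt\Delta\,\nor\fdag .
\]
The right side tends to $0$ in probability. So, with probability tending to one, $\nor{D_a\fz}_n>0$ for each of the finitely many $a\in R_\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
We use McDiarmid's inequality \cite{McD}: if a function $Z$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $\Pp(Z>\E Z+s)\le\exp(-2s^2/(nc^2))$. For each $Z$ in Lemma \ref{lem:dev} we have $\E Z\le b/\sqrt n$. We may take $c=\sqrt2\,b/n$, because
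\[
\nor{\xi\otimes\xi-\xi'\otimes\xi'}_{HS}^2=\nor\xi^4+\nor{\xi'}^4-2\scal\xi{\xi'}^2\le2b^2 .
\]
Since $b\le2$, a union bound gives $\Pp(\Delta>\lambda)\le\alpha$. The first estimate follows from Lemma \ref{lem:dev}. For the second, adding \eqref{eq:growth} to its analogue for $\err^\tau$ gives
\[
2\tau\nu\nor{\fz-f^\tau}^2\le(\emp^\tau-\err^\tau)(f^\tau)-(\emp^\tau-\err^\tau)(\fz).
\]
Comparison with $f=0$ shows that both minimizers have norm at most $M/\sqrt{\tau\nu}$. Now apply the first inequality of \eqref{eq:relative} to each term.
\end{proof}

\end{document}
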